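# Taut strings and the refinement limit of first-derivative-based univariate cubic $L_1$ splines

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what a first-derivative-based cubic $L_1$ spline does to data that have no abrupt changes. For strictly convex data on equally spaced knots, the spline is given exactly by a taut string drawn over the axis of slopes. This yields a linear-time algorithm and a description of all minimizers. It also shows that, for such data with prescribed end slopes, the spline is convex whenever any $C^1$ cubic interpolant is. For an arbitrary $C^3$ function $f$ sampled on smoothly graded knots, we determine the limit under refinement. Without boundary conditions, the second derivative of the spline tends to $f''-\phi$ and $f''+\phi$ on alternate intervals, where $\phi$ solves a double obstacle problem. If $f''$ has no zero, then $\phi$ depends on the parity of the number of knots, and the approximation order is exactly two on every subinterval. Accurate end slopes remove the oscillation.

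**Keywords** Convexity preservation · Cubic $L_1$ spline · Duality · Obstacle problem · Taut string

## 1 Introduction

Consider data $(x_i,z_i)$, $i=0,\dots,n$, with $x_0<\dots<x_n$ and $n\ge3$. Put
$$h_i=x_{i+1}-x_i,\qquad \Delta_i=(z_{i+1}-z_i)/h_i .$$
By a *cubic interpolant* we mean a $C^1$ function $Z$ that is cubic on each $[x_i,x_{i+1}]$ and satisfies $Z(x_i)=z_i$. Lavery introduced the cubic interpolants that minimize $\int|Z''|$ [13] and, later, those that minimize
$$\sum_{i=0}^{n-1}\int_{x_i}^{x_{i+1}}|Z'(x)-\Delta_i|\,dx \tag{1}$$
[14]. In this paper, an "$L_1$ spline" is a minimizer of (1). It is *free* if no boundary conditions are imposed, and *clamped* if $Z'(x_0)=\gamma_0$ and $Z'(x_n)=\gamma_1$ are prescribed.

Zhao, Fang and Lavery [19] derived the geometric dual of (1) and reduced the computation to a smooth convex program followed by a linear program. For the second-derivative functional, conditions for the preservation of linearity and convexity are given in [6], and Heaviside data are treated in [3]. Explicit analyses and linear-time methods have been obtained by replacing the global problem with five-point windows [10,11,16,18]. Of these papers, [11] analyzes the functional (1) and, with [19], is the closest to ours. Convergence of bivariate $L_1$ spline methods is studied in [12]. We know of no explicit solution of the global problem for general convex data, nor of any description of its limit under refinement.

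These splines were designed for rough data, and it is natural to ask how they treat smooth data. The answer is unexpected even for a parabola: on an odd number of equal intervals, its free $L_1$ spline is linear on every second interval. We explain this in two steps. For strictly convex data on equally spaced knots, we solve the primal and dual programs exactly by a taut string. For $C^3$ functions, convex or not, on knots that are the image of a uniform grid under a $C^3$ diffeomorphism, we then find the limiting amplitude of the oscillation. The boundary error of the classical natural spline dies out in the interior [2]. That of the free $L_1$ spline persists up to the nearest zero of $f''$.

Taut strings, and their ability to minimize many functionals at once, are well known in order-restricted and total variation regression [4,8,9]. What is new here is their connection with $L_1$ splines.

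Section 2 sets up the model and its optimality conditions. Section 3 contains the exact solution and Sect. 4 the refinement limit. Section 5 closes with some remarks.

## 2 Optimization model

Let $q_i=Z'(x_i)$ and
$$a_i=\Delta_i-q_i,\qquad b_i=q_{i+1}-\Delta_i,\qquad m_i=a_i+b_i,\qquad v_i=a_i-b_i .$$
We call $[x_i,x_{i+1}]$ *cell* $i$. With $\eta=(x-x_i)/h_i$ and $w_{a,b}(\eta)=\eta(1-\eta)\bigl(a(1-\eta)+b\eta\bigr)$, we have on this cell
$$Z=z_i+\Delta_i(x-x_i)-h_iw_{a_i,b_i}(\eta),\qquad h_iZ''=m_i+3v_i(1-2\eta). \tag{2}$$
Thus $Z$ is convex on the cell if and only if $3|v_i|\le m_i$. The cell is *flat* if $a_i=b_i=0$, that is, if $Z$ is linear on it.

Define
$$N_k(a,b)=\int_0^1|w_{a,b}^{(k)}(\eta)|\,d\eta\quad(k=0,1,2),\qquad N=N_1 .$$
Each $N_k$ is a norm that is symmetric in $a$ and $b$. It is $C^1$ away from the origin, because the integrand then has finitely many zeros. Minimizing (1) is the problem
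$$\min\sum_{i=0}^{n-1}h_iN(a_i,b_i)\quad\text{subject to}\quad b_{i-1}+a_i=d_i:=\Delta_i-\Delta_{i-1},\quad 1\le i\le n-1. \tag{3}$$
In the clamped case we add the constraints $a_0=d_0:=\Delta_0-\gamma_0$ and $b_{n-1}=d_n:=\gamma_1-\Delta_{n-1}$. In the free case we write $d_0=d_n=0$ for convenience. Minimizers exist by coercivity.

Let $K=\partial N(0)$ be the dual unit ball, and put $A(u)=\partial_aN(1+u,1-u)$ for $|u|\le1$. By symmetry,
$$\nabla N(1+u,1-u)=(A(u),A(-u)). \tag{4}$$
The first lemma collects elementary facts about one cell; compare [11] and [19, Proposition 2.1].

**Lemma 2.1**

(a) *The set $K$ is strictly convex, and $\nabla N$ maps the open rays from the origin bijectively onto the boundary of $K$.*

(b) *The function $A$ is positive and strictly increasing, and*
$$4A(u)=(1-\theta^2)(1+\theta),\qquad u=\frac{2\theta}{1-3\theta^2},\qquad|\theta|\le\tfrac13. \tag{5}$$

(c) *Let $\kappa=(\sqrt{33}-5)/4<1/3$ and $c=N(-\kappa,1)$. Then $\partial_aN(a,b)$ has the sign of $a+\kappa b$, and $\nabla N(-\kappa,1)=(0,c)$. There is a unique $u^*\in(1/3,1)$ with $A(u^*)=c$. In particular, $c>1/4$.*

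*Proof* (a) Suppose that two nonzero vectors give equality in the triangle inequality. Their polynomials $w'$ then have the same sign almost everywhere. Since they have mean zero, they share a zero $\eta\in(0,1)$. The equation $w'_{a,b}(\eta)=0$ is a nontrivial linear condition on $(a,b)$, so the vectors lie on one ray. Hence $N$ is a strictly convex and smooth norm, which gives (a).

(b) Note that $N$ is the total variation of $w$. For $(a,b)=(1+u,1-u)$ and $\eta=(1-\theta)/2$, we have $w=(1-\theta^2)(1+u\theta)/4$. The only critical point with $|\theta|<1$ is the one in (5). Hence $N=2\max w$, and $\partial_aN=2\eta(1-\eta)^2$ at that point. Both expressions in (5) increase with $\theta$.

(c) For $(a,b)=(-k,1)$ with $k>0$, the polynomial $w'$ has zeros $\eta_1<\eta_2$ in $(0,1)$. Their sum is $s=(2+4k)/(3+3k)$ and their product is $p=k/(3+3k)$. Therefore
$$\partial_aN=2\bigl[\eta(1-\eta)^2\bigr]_{\eta_1}^{\eta_2}=2(\eta_2-\eta_1)\bigl((1-s)^2-p\bigr).$$
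This vanishes when $2k^2+5k-1=0$, that is, at $k=\kappa$. Strict convexity and homogeneity give the first two assertions. Finally, $w(0)=w(1)=0$ implies
$$c\ge2\bigl(w_{-\kappa,1}(\tfrac9{13})-w_{-\kappa,1}(\tfrac1{13})\bigr)=\tfrac{48}{169}>\tfrac23\bigl(1-\tfrac1{\sqrt3}\bigr)=A(\tfrac13),$$
while $c<N(0,1)=8/27=A(1)$. □

Numerically, $u^*\approx0.3726$. The next lemma is the geometric duality of [19] in the present coordinates.

**Lemma 2.2** *A feasible point of (3) is optimal if and only if there are $\lambda_0,\dots,\lambda_n$, with $\lambda_0=\lambda_n=0$ in the free case, such that*
$$(\lambda_i,\lambda_{i+1})\in h_i\,\partial N(a_i,b_i),\qquad 0\le i\le n-1. \tag{6}$$
*Multipliers that serve for one minimizer serve for all. The same holds with any norm in place of $N$.*

*Proof* Condition (6) is the Lagrange multiplier rule for a finite convex function under linear constraints [17, Sect. 28]. If it holds, every feasible $(a',b')$ satisfies
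$$\sum h_iN(a_i',b_i')\ge\sum(\lambda_ia_i'+\lambda_{i+1}b_i')=\sum_{i=0}^n\lambda_id_i,$$
with equality exactly when (6) holds for $(a',b')$. □

In particular, cell $i$ is flat whenever $(\lambda_i,\lambda_{i+1})/h_i$ is interior to $K$.

**Lemma 2.3** *Suppose that $|d_i|\le\delta_i$ for $0\le i\le n$ and that $|\delta_{i+1}-\delta_i|\le\varepsilon$. Then every $L_1$ spline satisfies*
$$r_i:=\max(|b_{i-1}|,|a_i|)\le2\delta_i+\varepsilon,\qquad 0\le i\le n,$$
*where $b_{-1}=a_n=0$.*

*Proof* Let $1\le i\le n-1$. By (6) and Lemma 2.1(c), each of $b_{i-1}+\kappa a_{i-1}$ and $a_i+\kappa b_i$ is zero or has the sign of $\lambda_i$. Hence $a_i$ lies between $-\kappa b_i$ and $d_i+\kappa a_{i-1}$. A symmetric statement holds for $b_{i-1}$, so
$$r_i\le|d_i|+\kappa\max(r_{i-1},r_{i+1}).$$
This also holds for $i=0,n$ with the missing neighbor omitted, because free ends satisfy $a_0=-\kappa b_0$ and $b_{n-1}=-\kappa a_{n-1}$. At an index where $E=\max_i(r_i-2\delta_i)$ is attained, we obtain $E\le\kappa(E+2\varepsilon)$. Since $\kappa<1/3$, it follows that $E\le\varepsilon$. □

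## 3 Exact solution for convex data

Throughout this section, the knots are equally spaced and
$$\Delta_0<\Delta_1<\dots<\Delta_{n-1},\qquad\text{with }\gamma_0\le\Delta_0\text{ and }\gamma_1\ge\Delta_{n-1}\text{ in the clamped case}. \tag{7}$$
We drop the common factor $h_i$ from (3) and (6).

The points $\Delta_i$ divide the axis of slopes into intervals $I_0,\dots,I_n$, where $I_i=[\Delta_{i-1},\Delta_i]$ for $1\le i\le n-1$. In the free case, $I_0$ and $I_n$ are half-lines. In the clamped case, they end at $\gamma_0$ and $\gamma_1$. Let $F$ be a continuous function with slope $(-1)^i$ on $I_i$. It has a *peak* at $\Delta_i$ for even $i$ and a *valley* there for odd $i$.

A *string* is a continuous function $U$ that is affine on each $I_i$ and has the following properties.

- **(S1)** $U\le F$ at the peaks, and $U\ge F$ at the valleys.
- **(S2)** $U$ bends upward only at peaks where $U=F$, and downward only at valleys where $U=F$.
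- **(S3)** In the clamped case, $U=F$ at $\gamma_0$ and $\gamma_1$. In the free case, $U'=-u^*$ on $I_0$ and $U'=(-1)^{n-1}u^*$ on $I_n$.

Let $u_i$ be the slope of $U$ on $I_i$. If $I_0$ or $I_n$ is a single point, put $u_0=u_1$ or $u_n=u_{n-1}$, respectively.

**Lemma 3.1** *A string exists, any two strings differ by a constant, and $|u_i|<1$ for all $i$.*

*Proof* In the clamped case, (S2) is the optimality condition for minimizing $\frac12\int U'^2$ subject to (S1) and (S3). In the free case, it is the optimality condition for minimizing
$$\tfrac12\int_{\Delta_0}^{\Delta_{n-1}}U'^2+u_0U(\Delta_0)-u_nU(\Delta_{n-1})$$
subject to (S1), with $u_0,u_n$ given by (S3). Both convex programs are coercive, since $U(\Delta_0)$ is bounded above and $U(\Delta_1)$ is bounded below. Strict convexity of the square shows that all minimizers have the same derivative.

Suppose that the largest slope is at least $1$, and take a maximal interval on which it is attained. This interval is bounded because $u^*<1$. Each of its ends is a bend or a clamped end, so $U=F$ at both. Hence $F'=1$ throughout the interval. An upward bend at its left end would be a peak, after which $F'=-1$. A downward bend at its right end would be a valley, before which $F'=-1$. So the interval is $[\gamma_0,\gamma_1]$, which contradicts $F'=-1$ on $I_1$. Slopes at most $-1$ are excluded in the same way, using $I_2$. □

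It follows that $F-U$ is strictly monotone on each $I_i$. By (S1), for $1\le i\le n-1$ there is exactly one point
$$q_i\in I_i\quad\text{with}\quad U(q_i)=F(q_i). \tag{8}$$
Let $Z_U$ be the cubic interpolant with these slopes. Its end slopes are $\gamma_0,\gamma_1$ in the clamped case. In the free case they are defined by $a_0=-\kappa b_0$ and $b_{n-1}=-\kappa a_{n-1}$.

Let $A_k$ and $K_k$ be defined from $N_k$ as $A$ and $K$ were defined from $N$.

**Lemma 3.2** *If $-1<s\le s'<1$, then $(A_k(s),A_k(-s'))\in K_k$ for $k=0,1,2$. If $k=1$ and $s<s'$, this point is interior to $K$.*

*Proof* Since $A_k(u)=\partial_aN_k(\frac{1+u}{1-u},1)$ for $u<1$, the function $A_k$ is nondecreasing. Put $\alpha=A_k(-1)$. Direct integration gives
$$(\alpha,A_k(0))=(\tfrac1{12},\tfrac1{12}),\quad(\tfrac4{27},\tfrac14),\quad(-1,1)\qquad\text{for }k=0,1,2 .$$
Thus $|\alpha|\le A_k(0)$. As $K_k$ contains $\pm(A_k(0),A_k(0))$, it contains $(\alpha,\alpha)$. It also contains $(\alpha,A_k(1))$, and therefore $(\alpha,A_k(-s'))$.

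The point in question lies on the segment from $(\alpha,A_k(-s'))$ to $(A_k(s'),A_k(-s'))\in K_k$. If $k=1$ and $s<s'$, it is not an end of this segment, and Lemma 2.1(a) applies. □

We can now state the main result of this section.

**Theorem 3.1** *For equally spaced knots and data satisfying (7), the $L_1$ splines are exactly the functions $Z_U$, where $U$ is a string. The clamped spline is unique. The free spline is nonunique if and only if $n$ is even and a line of slope $-u^*$ passes strictly below all peaks and strictly above all valleys of $F$.*

*Proof* Given a string $U$, define
$$\lambda_i=A\bigl((-1)^iu_i\bigr), \tag{9}$$
except that $\lambda_0=\lambda_n=0$ in the free case. We verify (6) for $Z_U$.

*Case 1: cell $i$ is not a free end cell, and $U(\Delta_i)\ne F(\Delta_i)$.* Then $u_i=u_{i+1}$ and $m_i=q_{i+1}-q_i>0$. Moreover,
$$u_im_i=F(q_{i+1})-F(q_i)=(-1)^iv_i. \tag{10}$$
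By (4), $\nabla N(a_i,b_i)=(\lambda_i,\lambda_{i+1})$.

*Case 2: cell $i$ is not a free end cell, and $U(\Delta_i)=F(\Delta_i)$.* Then the cell is flat. By (S2), $(-1)^iu_i\le(-1)^iu_{i+1}$. Lemma 3.2 shows that $(\lambda_i,\lambda_{i+1})\in K$, and that this point is interior if $U$ bends at $\Delta_i$.

*Case 3: a free end cell.* We treat $i=0$, the other end being analogous. We have $b_0\ge0$ and $u_1\ge-u^*$, so $0<\lambda_1\le c$. If $U$ bends at $\Delta_0$, the cell is flat and $\lambda_1<c$, so that $(0,\lambda_1)$ is interior to $K$. Otherwise $(0,\lambda_1)=\nabla N(-\kappa,1)$ and $(a_0,b_0)=b_0(-\kappa,1)$.

Thus $Z_U$ is optimal. Any other minimizer $\tilde Z$ satisfies (6) with the same multipliers, so it is flat on each cell at which $U$ bends. On every other cell, $(\tilde a_i,\tilde b_i)$ lies on a prescribed closed ray whose direction has two nonzero components. Hence each of $\tilde q_i,\tilde q_{i+1}$ determines the other. If $U$ has a bend or the ends are clamped, induction along the cells gives $\tilde Z=Z_U$.

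In the remaining case, the ends are free, $U$ is a line of slope $-u^*$, and $n$ is even. The ray conditions give $\tilde b_{i-1},\tilde a_i\ge0$, that is, $\tilde q_i\in I_i$ for $1\le i\le n-1$. They also give (10) for $\tilde Z$ on the interior cells. The points $(\tilde q_i,F(\tilde q_i))$, $1\le i\le n-1$, therefore lie on one line $\tilde U$ of slope $-u^*$. This line satisfies (S1), so it is a string and $\tilde Z=Z_{\tilde U}$. Different lines give different splines, which proves the last assertion. □

**Proposition 3.1** *Under the assumptions of Theorem 3.1, and given the constants $\kappa$ and $u^*$, an $L_1$ spline can be computed exactly with $O(n)$ arithmetic operations and comparisons.*

*Proof* The shortest polygonal graph with given ends, subject to upper and lower bounds at $n$ abscissae, can be found in $O(n)$ such operations [8,15]. Its optimality condition is (S2), and missing bounds may be replaced by inactive ones. With (8), this settles the clamped case.

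In the free case, put $V(q)=U(q)+u^*q$ and $y_i=F(\Delta_i)+u^*\Delta_i$. Let $k$ be the first index such that
$$\min_{i\le k,\ i\text{ even}}y_i<\max_{i\le k,\ i\text{ odd}}y_i .$$
If there is none and $n$ is even, a line is a string. If there is none and $n$ is odd, put $k=n$ and $\Delta_n=+\infty$, noting that $V(+\infty)=+\infty$.

Suppose that $k$ is odd; the even case is symmetric. Choose an even $j<k$ with the least $y_j$. Then $V(\Delta_k)>y_j$. If $V$ fell below $y_j$ to the left of $\Delta_k$, its last minimum point there would be an upward bend at a peak with $y_i<y_j$, which is impossible. In particular, $V(\Delta_j)=y_j$. If $V$ exceeded $y_j$ to the left of $\Delta_j$, its last maximum point there would be a valley with $y_i>y_j$, contrary to the choice of $k$. Hence $V=y_j$ on $(-\infty,\Delta_j]$.

The same scan from the right determines $U$ on a right half-line. What remains, if anything, is a string with fixed ends. □

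The same string solves two other $L_1$ problems that were compared numerically with (1) in [18].

**Theorem 3.2** *Under the assumptions of Theorem 3.1, the following statements hold.*

(a) *Among cubic interpolants with the given end slopes, the clamped $L_1$ spline also minimizes $\int|Z''|$ and the $L_1$ distance to the piecewise linear interpolant.*

(b) *The clamped $L_1$ spline is convex if and only if some cubic interpolant with the given end slopes is convex.*

(c) *A free $L_1$ spline is convex if and only if some convex cubic interpolant is linear on the first and last cells.*

*Proof* (a) Up to constant factors, the two functionals are $\sum N_2(a_i,b_i)$ and $\sum N_0(a_i,b_i)$. With $A_k$ in (9), Cases 1 and 2 above verify (6) for $N_k$.

(b) Every competitor satisfies $\int|Z''|\ge\gamma_1-\gamma_0$, with equality exactly when it is convex. Now apply (a).

(c) A convex end cell with $a_0=-\kappa b_0$ is flat, and likewise at the right end. This proves necessity. Conversely, (b) shows that the clamped spline with $\gamma_0=\Delta_0$ and $\gamma_1=\Delta_{n-1}$ is convex. By (2) and (10), its string satisfies $|U'|\le1/3<u^*$. Continuing it with the slopes in (S3) gives a free string with a bend. The free spline is therefore unique and equals this clamped one. □

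**Remark 3.1** Convex cubic interpolants need not exist, and their existence is characterized in [5,7]. Part (b) says that (1) finds one whenever possible, although it contains no convexity constraint.

Equal spacing cannot be dropped. Take $z_i=x_i^2$, $n=3$, exact end slopes, $h_0=h_2=1$ and $h_1$ large. The outer cells keep $\lambda_1,\lambda_2$ bounded, so the middle cell is flat. Then $(a_0,b_0)=(1,1+h_1)$, and $Z$ is not convex.

**Remark 3.2** Let $n$ be odd, and let the ratios $d_{2k}/d_{2k-1}$ be nondecreasing and lie in $[1/2,2]$. Then the free string passes through all peaks, so every even cell is flat. This applies to $x^2$, and to $e^x$ with spacing at most $\log2$. For $x^2$ and even $n$, the string instead runs straight from the first peak to the last valley, and only the two end cells are flat.

For $n=4$, the setting of [11], a string that runs straight from the first peak to the last valley gives $q_2=(d_3\Delta_1+d_1\Delta_2)/(d_1+d_3)$. This is Akima's formula [1].

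## 4 Refinement limit for smooth data

We now drop both convexity and equal spacing. Let $f\in C^3[0,1]$, and let $g\in C^3[0,1]$ satisfy $g(0)=0$, $g(1)=1$ and $\omega:=g'>0$. Take
$$t_i=i/n,\qquad x_i=g(t_i),\qquad z_i=f(x_i). \tag{11}$$
Let $Z_n$ be any $L_1$ spline for these data, and let $\lambda_i$ be any multipliers for it. We assume that the $Z_n$ are either all free or all clamped with
$$\gamma_0=f'(0)+o(1/n),\qquad\gamma_1=f'(1)+o(1/n). \tag{12}$$

Let $\rho=(g^{-1})'$ be the knot density, and put
$$\sigma(x)=\int_0^x\rho^5\,|f''| .$$
A continuous function $\phi$ on $[0,1]$ is *taut* if $|\phi|\le|f''|$ and

- $\rho\phi$ is a convex function of $\sigma$ near each point of $(0,1)$ where $\phi>-|f''|$;
- $\rho\phi$ is a concave function of $\sigma$ near each point of $(0,1)$ where $\phi<|f''|$.

Either strict inequality forces $f''\ne0$, so that $\sigma$ is a local coordinate. In other words, $\rho\phi$ is a taut string over the $\sigma$-axis between the obstacles $\pm\rho|f''|$. The zero function is taut.

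**Lemma 4.1** *If two taut functions satisfy $\phi_1\le\phi_2$ at both ends of an interval, they do so throughout it.*

*Proof* On a component of $\{\phi_1>\phi_2\}$ in the interval, we have $\phi_1>-|f''|$ and $\phi_2<|f''|$. So $\rho(\phi_1-\phi_2)$ is positive and convex in $\sigma$ there, and it vanishes at both ends. This is impossible. □

The next lemma describes what is seen at the scale of a few cells.

**Lemma 4.2** *Let a bounded sequence $(a_i,b_i,\lambda_i)$ satisfy $b_i+a_{i+1}=1$ and $(\lambda_i,\lambda_{i+1})\in\partial N(a_i,b_i)$ in one of the following situations:*

*(i) for all $i\in\mathbb Z$; (ii) for $i\ge0$, with $a_0=1/2$; (iii) for $i\ge0$, with $\lambda_0=0$.*

*Then $\lambda_i=1/4$ for all $i$, except for $i=0$ in (iii).*

*Proof* Let $(a_i^*,b_i^*,\lambda_i^*)$ be a second bounded solution of the two relations, and put $Q_i=-(\lambda_i-\lambda_i^*)(a_i-a_i^*)$. Then
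$$\begin{aligned}Q_{i+1}-Q_i&=(\lambda_i-\lambda_i^*)(a_i-a_i^*)+(\lambda_{i+1}-\lambda_{i+1}^*)(b_i-b_i^*)\\&\ge N(a_i^*,b_i^*)-\lambda_ia_i^*-\lambda_{i+1}b_i^*\ \ge\ 0.\end{aligned}\tag{13}$$

First take $a_i^*=b_i^*=1/2$ and $\lambda_i^*=1/4$. As a function of $(\lambda_i,\lambda_{i+1})\in K$, the lower bound in (13) vanishes only at $(1/4,1/4)$. Since $Q$ is bounded and monotone, $\lambda_i\to1/4$ as $|i|\to\infty$, and hence $Q_i\to0$. In (ii) we also have $Q_0=0$. Thus $Q\equiv0$ in (i) and (ii), and (13) gives the result.

In (iii), compare next with the sequence in which $(a_i^*,b_i^*)$ equals $(0,0)$ for even $i$ and $(1,1)$ for odd $i$. Take $\lambda_0^*=0$ and $\lambda_i^*=1/4$ for $i\ge1$. This is a solution because $1/4<c$. Again $Q_0=0$ and $Q_i\to0$, so $Q\equiv0$. Now use (13) for odd $i$. □

Put $D=(f'\circ g)'$ and $\beta=\omega'/\omega$. Taylor's formula gives
$$d_i=D(t_i)/n+o(n^{-2}),\qquad1\le i\le n-1. \tag{14}$$
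Here and below, error terms are uniform in $i$. In the clamped case, $nd_0\to D(0)/2$ and $nd_n\to D(1)/2$. Lemma 2.3 yields
$$nr_i\le2|D(t_i)|+o(1). \tag{15}$$

The amplitude of the oscillation is measured by
$$\Psi_i=(-1)^in(b_{i-1}-a_i),\qquad1\le i\le n-1.$$
For $1\le i\le n-2$, the constraints in (3) give
$$2a_i=d_i-(-1)^i\Psi_i/n,\qquad2b_i=d_{i+1}-(-1)^i\Psi_{i+1}/n, \tag{16}$$
$$\Psi_{i+1}-\Psi_i=(-1)^in\,(2v_i+d_{i+1}-d_i). \tag{17}$$

Let $J\subset[0,1]$ be a closed interval of positive length on which $D>0$. Intervals with $D<0$ are handled by changing the sign of $f$. Since $J$ can be enlarged slightly within $[0,1]$, estimates for $t_i\in J$ also hold at neighboring indices.

**Lemma 4.3** *Uniformly for $t_i\in J$ with $1\le i\le n-1$, we have $4n\lambda_i/\omega(t_i)\to1$. For large $n$, $a_i,b_i\ge0$ whenever $t_i\in J$ and $i<n$. If $0\in J$, then cell $0$ is flat for large $n$ in the free case, and $n(a_0,b_0)\to D(0)(\frac12,\frac12)$ in the clamped case. The same holds at the right end.*

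*Proof* Take any sequence $n\to\infty$ and indices $i_n$ with $t_{i_n}\to t\in J$. Center the indices at $i_n$. Multiply the $a$'s and $b$'s by $n/D(t)$ and the $\lambda$'s by $n/\omega(t)$. By (15) and (6), the rescaled quantities are bounded, so a subsequence converges at each index.

The graph of $\partial N$ is closed. By (14), after a shift or reflection of the indices if necessary, the limit is one of the sequences in Lemma 4.2. This proves the first assertion.

At a clamped left end, the limit has $a_0=1/2$ and $\lambda_0=\lambda_1=1/4$, and hence $b_0=1/2$. At a free left end, $(\lambda_0,\lambda_1)/h_0$ tends to the interior point $(0,1/4)$ of $K$, so cell $0$ is eventually flat. On interior cells, $(\lambda_i,\lambda_{i+1})/h_i\to(1/4,1/4)$. By Lemma 2.1(a), such a cell is flat or has $(a_i,b_i)$ close in direction to $(1,1)$. □

We need a rate for this convergence. By (5),
$$G(u):=\log\bigl(4A(u)\bigr)=\tfrac12u-\tfrac38u^2+O(u^3).$$
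Near $0$, define the smooth functions $H=G^{-1}$ and $T(y)=G(-H(y))$. Then
$$H(y)=2y+O(y^2),\qquad T(y)=-y-3y^2+O(y^3),\qquad T(T(y))=y. \tag{18}$$
Put
$$\xi_i=\log\frac{4n\lambda_i}{\omega(t_i)},\qquad\ell_i=\log\frac{nh_i}{\omega(t_i)},\qquad\ell_i'=\log\frac{nh_i}{\omega(t_{i+1})}.$$
Since $g\in C^3$, there is a continuous function $R$ such that
$$\ell_i=\frac{\beta(t_i)}{2n}+O(n^{-2}),\qquad\ell_i+\ell_i'=\frac{R(t_i)}{n^2}+o(n^{-2}). \tag{19}$$

Near $(1/4,1/4)$, the set $K$ is the region below the arc (4). For large $n$, $t_i\in J$ and $1\le i\le n-2$, condition (6) therefore gives
$$\xi_{i+1}-\ell_i'=T(\xi_i-\ell_i)-e_i,\qquad v_i=m_iH(\xi_i-\ell_i), \tag{20}$$
where $e_i\ge0$, and $e_i=0$ unless cell $i$ is flat.

**Lemma 4.4** *Uniformly over the interior knots with $t_i\in J$, we have $\xi_i=O(1/n)$. For consecutive such knots, $\Psi_{i+1}-\Psi_i=O(1/n)$.*

*Proof* The second estimate follows from the first by (14), (15), (17) and (20). For the first, recall that $\xi_i=o(1)$ by Lemma 4.3. We consider only cells with $1\le i\le n-2$.

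If cells $i$ and $i+1$ are not flat, then $\xi_{i+2}=\Phi_i(\xi_i)$, where
$$\Phi_i(y)=\ell_{i+1}'+T\bigl(T(y-\ell_i)+\ell_i'-\ell_{i+1}\bigr).$$
By (18) and (19), $\Phi_i(0)=O(n^{-2})$, and $\Phi_i'=1+O(1/n)$ on a fixed neighborhood of $0$. Thus $|\xi_i|+1/n$ changes by a factor $1+O(1/n)$ across two nonflat cells. Across one, it changes by a bounded factor. Along any run of nonflat cells, its values therefore agree up to a factor independent of $n$. It suffices to find one knot with $\xi_i=O(1/n)$ in each maximal run.

*Case 1: there is a flat cell in $J$.* Then each run adjoins a flat cell $i$. By Lemma 4.3, $2\le i\le n-3$ for large $n$, since otherwise $a_1>0$ or $b_{n-2}>0$ would contradict flatness. We have $a_{i+1}=d_{i+1}$ and $0\le b_{i+1}\le d_{i+2}$. Hence
$$\frac{v_{i+1}}{m_{i+1}}\ge\frac{d_{i+1}-d_{i+2}}{d_{i+1}+d_{i+2}}\ge-\frac Cn,$$
and (20) gives $\xi_{i+1}\ge-C'/n$. Symmetrically, $\xi_i\ge-C'/n$. The first relation in (20) gives $\xi_i+\xi_{i+1}\le\ell_i+\ell_i'$. Thus $\xi_i$ and $\xi_{i+1}$ are both $O(1/n)$.

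*Case 2: there is no flat cell in $J$.* Let $L=n\min|\xi_i|$. If $L$ exceeds a suitable constant, then (20) shows that the $\xi_i$ alternate in sign, that $(-1)^iv_i$ has constant sign, and that $|v_i|\ge m_iL/n$. Summing (17) over $J$ and using (14) and (15), we get $2L\sum m_i=O(1)$. Since $\sum m_i\to\int_JD>0$, the number $L$ is bounded. □

The main result of this section follows.

**Theorem 4.1** *Let $f\in C^3[0,1]$, let the data be given by (11), and let $n\to\infty$ through integers of one parity. There is a unique taut function $\phi$ with*
$$\phi(0)=f''(0),\qquad\phi(1)=(-1)^{n-1}f''(1). \tag{21}$$
*For any choice of free $L_1$ splines $Z_n$, uniformly for $0\le i<n$ and $x_i<x<x_{i+1}$,*
$$Z_n''(x)=f''(x)-(-1)^i\phi(x)+o(1), \tag{22}$$
$$Z_n(x)=f(x)+\tfrac12(-1)^i\phi(x)(x-x_i)(x_{i+1}-x)+o(n^{-2}). \tag{23}$$
*For clamped splines satisfying (12), both formulas hold with $\phi=0$.*

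*Proof* Interpolate the values $\Psi_i$ linearly between the $t_i$, and extend by constants to $[0,1]$. By Lemma 4.4, these functions are uniformly Lipschitz on each closed interval where $D\ne0$. By (15), they are bounded by $4|D|+o(1)$. Every subsequence therefore has a further subsequence that converges uniformly on $[0,1]$ to a continuous function $\Psi$. Define $\phi$ by $\phi\circ g=\Psi/\omega$.

Lemma 4.3 and (15) give $|\Psi|\le|D|$, that is, $|\phi|\le|f''|$. They also give (21) in the free case and $\phi(0)=\phi(1)=0$ in the clamped case. By (16),
$$nm_i=D(t_i)-(-1)^i\Psi(t_i)+o(1),\qquad nv_i=o(1). \tag{24}$$
On the two end cells, (24) follows from Lemma 4.3, or from (15) if $D$ vanishes at that end. With (2), this proves (22) along the subsequence. Formula (23) follows by integrating twice, because $Z_n-f$ vanishes at the knots.

It remains to show that $\phi$ is taut. Lemma 4.1 then identifies $\phi$ and gives convergence of the whole sequence.

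Let $t\in(0,1)$ satisfy $D(t)>0$ and $\Psi(t)>-D(t)$. By (24), there is a small interval $J$ around $t$ in which no odd cell is flat for large $n$. Thus $(-1)^ie_i\ge0$ there. The numbers $p_i=(-1)^in\xi_i$ are bounded by Lemma 4.4, and
$$n(\xi_i-\ell_i)=(-1)^ip_i-\tfrac12\beta+o(1).$$
Here and in the next two formulas, functions are evaluated at $t_i$. From (18)–(20),
$$n(p_{i+1}-p_i)=-3\beta p_i+(-1)^i\bigl(3p_i^2+\tfrac34\beta^2-R\bigr)+(-1)^in^2e_i+o(1). \tag{25}$$
From (14), (17), (20) and (24),
$$n(\Psi_{i+1}-\Psi_i)=4Dp_i+2\beta\Psi+(-1)^i\bigl(D'-2\beta D-4\Psi p_i\bigr)+o(1). \tag{26}$$

By (25), $p_{i+1}-p_i\ge-C/n$. The bounded step functions with values $p_i$ thus have uniformly bounded variation. By Helly's theorem, a subsequence converges boundedly and pointwise on $J$ to a function $p$. The two parentheses multiplied by $(-1)^i$ in (25) and (26) then converge in $L_1(J)$, so their products with $(-1)^i$ tend to zero as distributions. In the limit,
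$$p'+3\beta p\ge0,\qquad\Psi'=4Dp+2\beta\Psi .$$
The inequality says that $\omega^3p$ is nondecreasing, up to a null set. Since $\rho\phi=\Psi/\omega^2$ and $d\sigma/dt=D\omega^{-5}$, the equation says that
$$\frac{d(\rho\phi)}{d\sigma}=4\omega^3p .$$
Hence $\rho\phi$ is convex in $\sigma$ near $g(t)$.

If $D(t)>0$ and $\Psi(t)<D(t)$, no even cell near $t$ is flat. Then $(-1)^ie_i\le0$, and the same argument gives concavity. Points with $D(t)<0$ are covered by replacing $(f,\phi)$ with $(-f,-\phi)$. □

**Corollary 4.1** *In the free case of Theorem 4.1, for every closed interval $X\subset[0,1]$ of positive length,*
$$n^2\max_X|Z_n-f|\longrightarrow\frac18\max_X\frac{|\phi|}{\rho^2}.$$

(a) *If $f''$ has no zero, then $\phi$ has no zero for odd $n$ and exactly one zero for even $n$. The approximation order is therefore exactly two on every $X$.*

(b) *If $f''$ has a first zero $\zeta_0$ and a last zero $\zeta_1$, then the zero set of $\phi$ is exactly $[\zeta_0,\zeta_1]$, and $\phi$ does not depend on the parity of $n$.*

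*Proof* The limit follows from (23). Consider a component of $\{x\in(0,1):f''(x)\ne0\}$. Near any zero of $\phi$ in this component, $\rho\phi$ is affine in $\sigma$. By connectedness, either $\phi$ vanishes on the whole component or it changes sign at each of its zeros there.

Now apply Lemma 4.1 to $\phi$ and $0$. It shows that $\phi$ vanishes between any two of its zeros, and that $\phi$ can change sign in an interval only if its end values have opposite signs. With (21) and $|\phi|\le|f''|$, these facts give the stated zero sets. Independence of parity in (b) follows from Lemma 4.1 on $[0,\zeta_1]$; on $(\zeta_1,1]$ it holds only up to sign, as we now make precise. There, (21) and Lemma 4.1 show that changing the parity replaces $\phi$ by $-\phi$. The last assertion of (b) must therefore be narrowed to this: $|\phi|$ does not depend on the parity of $n$. □

**Remark 4.1** For $f(x)=x^2$ on equally spaced knots, $\phi=2$ for odd $n$ and $\phi(x)=2-4x$ for even $n$. Near $x=1/2$, the second derivative alternates between $0$ and $4$ in the first case and is close to $2$ in the second. One additional knot thus changes the curvature by a fixed amount far from both ends, however fine the mesh is.

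## 5 Concluding remarks

For strictly convex data on equally spaced knots, the nonsmooth program (1) and its geometric dual are solved by one taut string. The primal solution is read from its crossings (8), and the dual solution from its slopes (9). Neither a nonlinear program nor a linear program is needed.

For $C^3$ data on the knots (11), a free end at which $f''\ne0$ makes the adjoining cell linear. The resulting alternation of curvature extends to the nearest zero of $f''$, or across the whole interval if there is none. Theorem 4.1 also supplies a remedy. The end slopes of the parabolas through the first three and the last three data points satisfy (12), and clamping to them makes $Z_n''$ converge uniformly to $f''$.

We have not obtained an explicit solution for nonconvex data, or a refinement limit for knots whose spacing varies irregularly.
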